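\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Worst-Case, Noise-Stable Gradient Tracking over the Air Takes $k\log(N/k)\log W$ Linear Measurements per Round, up to $\log\log$ Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated edge learning, the server receives $s$ noisy linear measurements of an $N$-dimensional gradient aggregate in each round and must estimate it without delay. We study how small $s$ can be when the aggregate changes slowly and the error bound must hold for every signal sequence. The bound of order $k$ and memory $W$ ignores up to $kj$ entry changes in the last $j$ rounds, simultaneously for all $j\le W$, and charges any other change of age $j$ its magnitude divided by $\sqrt{kj}$. For $W=1$ it is the classical $\ell_2/\ell_1$ bound of compressed sensing. We show that $s=O(k\log(eN/k)\log 2W)$ suffices, with noise amplification $O(\log^{3/2}2W)$, if random measurement vectors are repeated after lags of every scale. Conversely, for $kW\le N$, every fixed linear schedule with noise amplification polylogarithmic in $N/k$ needs this many measurements, up to a factor $O((\log\log(N/k))^2)$. The decoder for the full bound is combinatorial; a convex decoder attains weaker bounds with the same $s$. Independently drawn partial DCT matrices need $s=\Omega(\min\{kW,(k^2N)^{1/3}\})$. We also find the order of the noiseless minimax error for $\ell_1$-bounded sequences with $\ell_1$-bounded increments, in a stated parameter range, and prove a pathwise convergence bound for smooth strongly convex learning.
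\end{abstract}

\section{Introduction}
Over-the-air federated edge learning (FEEL) lets the wireless channel add the updates of many devices. If all devices apply the same compression matrix, the parameter server (PS) obtains linear measurements of the aggregate and can recover it by compressed sensing \cite{amiri}. The cost of doing this one round at a time is well understood. Uniform recovery of order $k$ in dimension $N$ takes $\Theta(k\log(eN/k))$ measurements \cite{crt,cdd,gg}.

Fan, Yuan and Zhang \cite{fyz} observed that consecutive aggregates are close in both support and amplitude. They keep the compression step memoryless, assign a pseudo-random partial discrete cosine transform (DCT) matrix to each round, and let the PS use all past observations. In their experiments, training works even when there are fewer sub-channels than retained entries. Their analysis uses a Markov prior of the kind in \cite{ziniel}, together with state evolution. Actual gradients need not follow such a prior, and they depend on earlier matrices through the model. This leaves two questions. How many measurements per round are needed without any prior? How should the matrices vary over time?

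Existing theory for dynamic compressed sensing, reviewed in \cite{review}, does not settle these questions. The guarantees in \cite{modcs,charles,balavoine} impose a restricted isometry condition on each round, so $s$ must exceed the sparsity of the signal. Sparse innovations are treated in \cite{kazemipour}, where the dynamics are assumed to be convergent. Measurements from several rounds are pooled in compressive video \cite{park}. Online learning gives bounds on cumulative loss \cite{herbster,hall}, rather than on the error in a given round. We know of no earlier uniform guarantee in which old errors are discounted at the best possible rate, and of no lower bound beyond the static ones.

In this paper, we formulate such a guarantee, with an order $k$ and a memory of $W$ rounds, and show that its cost is
\[
s\approx k\log(eN/k)\,\log 2W .
\]
Theorem 1 gives the upper bound. Theorem 3 matches it up to a squared iterated logarithm, for $kW\le N$ and polylogarithmic noise amplification. The signals covered may have about $kW$ nonzero entries. Temporal structure thus replaces a factor $W$ in the bandwidth by roughly $\log W$, and this last logarithm cannot be removed.

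The converse shows that the matrices must overlap with their predecessors at every time scale. Independent draws overlap too little, and Theorem 4 shows that they can be worse by a polynomial factor. We also give a convex decoder (Theorem 2), a sharp minimax rate (Theorem 5), and a convergence bound for the closed learning loop (Theorem 6). All lower bounds here concern uniform guarantees, in which the signal may depend on the whole schedule. They do not contradict the average-case findings of \cite{fyz}.

Several ideas are borrowed. Budgets on every suffix of a sequence come from tree codes \cite{schulman}, and lags spread over all scales from small-world networks \cite{kleinberg}. The upper bound uses Maurey's sampling argument \cite{pisier}, the small-ball method \cite{mendelson} and null-space decoding \cite{cdd}. The converse uses Gaussian channel capacity as in \cite{pw}. Adding up shared information over time scales is familiar from \cite{pd,es,css}.

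Section II gives the system model and Section III the recovery criterion. Section IV describes the scheme, Section V states the results, and Section VI concludes. Proofs are in the appendices. Logarithms are natural, $N\ge2$, and $c,C$ denote positive absolute constants, which we do not optimize.

\section{System Model}
\subsection{Federated Edge Learning System}
The devices minimize a weighted average $\mathcal L$ of their local losses. In round $t$, each device computes an update at the model $\theta^{(t)}\in\R^N$, and may sparsify it. Let $x^{(t)}\in\R^N$ be the weighted average of these updates. The PS forms an estimate $\hat x^{(t)}$ and broadcasts
\begin{equation}
\theta^{(t+1)}=\theta^{(t)}-\eta\hat x^{(t)}. \label{update}
\end{equation}

\subsection{Compression and Transmission}
All devices multiply their weighted updates by a common matrix $A^{(t)}\in\R^{s\times N}$ and transmit simultaneously. After undoing the power scaling, the PS holds
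\begin{equation}
y^{(t)}=A^{(t)}x^{(t)}+n^{(t)},\qquad \|A^{(t)}\|_F^2\le N, \label{channel}
\end{equation}
where $n^{(t)}$ is the effective noise. The norm constraint fixes the scale of that noise. The sequence $(A^{(t)})$, called the \emph{schedule}, is fixed before training. A \emph{causal decoder} computes $\hat x^{(t)}$ as a Borel function of $y^{(1)},\dots,y^{(t)}$. We set $x^{(t)}=0$ and $n^{(t)}=y^{(t)}=0$ for $t\le0$.

\section{Deterministic Model of Gradient Aggregation}
\subsection{Temporal Structure}
Let the memory $W$ be a power of two. A \emph{window} is a tuple $X=(x_0,\dots,x_{W-1})$ of vectors in $\R^N$. The window $X^{(t)}$ at round $t$ has $x_j=x^{(t-j)}$. With the convention $x_W=0$, the \emph{innovation of age $j$} is
\[
d_j=x_{j-1}-x_j,\qquad 1\le j\le W .
\]
Thus the oldest vector in the window counts as the innovation of age $W$. For a positive integer $k$, call $S\subseteq[W]\times[N]$ \emph{$k$-admissible} if $|S\cap([j]\times[N])|\le kj$ for every $j\le W$. Define
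\begin{equation}
\Phi_k(X)=\min_{S\ k\text{-admissible}}\ \sum_{(j,i)\notin S}\frac{|d_{j,i}|}{\sqrt{kj}} . \label{phi}
\end{equation}
Here $k$ is a number of changes per round, not the sparsity of the signal. Write $\sigma_K(u)$ for the $\ell_1$ norm of $u$ after its $K$ largest entries in magnitude are deleted.

The form of \eqref{phi} is dictated by the static theory. If the only innovation has age $j$, then $\Phi_k=\sigma_{kj}(d_j)/\sqrt{kj}$. This is the static bound of order $kj$, for a vector that has been seen by $sj$ measurements. Up to logarithms, neither the budget nor the discount can grow faster in $j$ \cite{cdd,gg}.

As an example, suppose that each $x^{(t)}$ has at most $K$ nonzero entries, with $W$ dividing $K$. Suppose also that at most $K/W$ entries enter or leave the support per round, and that the remaining entries move by at most $\delta$ in $\ell_2$ norm. These are deterministic forms of the three observations in \cite{fyz}. With $k=2K/W$ we get $\Phi_k\le\sum_{j<W}\sqrt K\delta/\sqrt{kj}\le\sqrt2\,W\delta$.

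\subsection{Problem Formulation}
Let $\rho^{(t)}=\max_{0\le j<W}\|n^{(t-j)}\|_2$.
\begin{definition}
A schedule and a causal decoder form a \emph{$(k,W,\Gamma)$-tracker} if, for all signal sequences, all noise sequences and all $t\ge1$,
\begin{equation}
\|\hat x^{(t)}-x^{(t)}\|_2\le\Phi_k(X^{(t)})+\Gamma\rho^{(t)}. \label{goal}
\end{equation}
\end{definition}
The bound involves only the last $W$ rounds, so errors cannot build up over time. It remains valid when the signal depends on the schedule, the noise or earlier estimates. We seek the least $s$ for which a tracker exists.

\section{Gradient Aggregation Recovery Algorithm}
\subsection{Schedule Design}
If the same vector $a$ is used in two rounds, subtracting the two outputs cancels everything that happened before the first. We create such comparisons at all time scales.

Let $r=\log_2(2W)$ and $b_\ell=\min\{2^\ell,W\}$. For levels $\ell=1,\dots,r$, choose integers $1\le K_\ell\le Nb_\ell$, and put
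\begin{equation}
m_\ell=\Big\lceil C_1\frac{K_\ell}{b_\ell}\log\frac{eNb_\ell}{K_\ell}\Big\rceil,\qquad s=3\sum_{\ell=1}^r m_\ell, \label{rows}
\end{equation}
where $C_1$ is a large absolute constant. The schedule has period $W$, and all draws below are independent.
\begin{enumerate}
\item For each residue $\tau$ modulo $W$ and each level $\ell$, draw $m_\ell$ uniform vectors from $\{\pm1\}^N$. They are \emph{issued} in the rounds congruent to $\tau$.
\item For each such vector of level $\ell<r$, draw a lag $\Delta$ uniformly from $\{1,\dots,b_\ell\}$. The vector is \emph{repeated} in the rounds congruent to $\tau+\Delta$.
\item The rows of $A^{(t)}$ are the vectors issued or repeated in round $t$, divided by $\sqrt s$ and padded with zero rows.
\end{enumerate}
Lemma \ref{null} shows that, with high probability, no round receives more than $s$ vectors. Except in Theorem 5, we take $K_\ell=b_\ell\min\{10^6k,N\}$.

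\subsection{Decoding}
For a candidate window $X$ at round $t$, let $e_t(X)=\max_{j<W}\|y^{(t-j)}-A^{(t-j)}x_j\|_2$. Put
\[
\Gamma_0=312\,r^{3/2},\qquad \Gamma_1=\Gamma_0(1+2\sqrt W/r)=O\big(\sqrt{W\log 2W}\big).
\]
The first decoder outputs the component $x_0$ of a minimizer of
\begin{equation}
\tfrac12\Phi_k(X)+\Gamma_0e_t(X). \label{dec1}
\end{equation}
This requires a search over admissible sets. The second decoder solves a second-order cone program with a parameter $\gamma$. It outputs the component $x_0$ of a minimizer of
\begin{equation}
\Psi(X)+\gamma e_t(X),\qquad \Psi(X)=\frac{\|x_0\|_1}{\sqrt{kW}}+\sum_{j=1}^{W-1}\frac{\|d_j\|_1}{\sqrt{kj}} . \label{dec2}
\end{equation}
For fixed $S$, each objective is a norm of an affine function of $X$, so minimizers exist. Ties are broken by a fixed order on $S$ and then by least Euclidean norm.

\section{Performance Analysis}
\subsection{Achievability}
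\begin{theorem}
Let $k\le N$ and $W\le2N$. With probability at least $1-1/N$, the schedule of Section IV and the decoder \eqref{dec1} form a $(k,W,2\Gamma_0)$-tracker with
\[
s\le Ck\log(eN/k)\log 2W .
\]
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

The convex decoder needs either a larger noise factor or a larger drift term, and its bound does not exempt bursts.
\begin{theorem}
On the event of Theorem 1, the decoder \eqref{dec2} with $\gamma=4\Gamma_1$ satisfies, for all sequences and all $t$,
\[
\|\hat x^{(t)}-x^{(t)}\|_2\le\frac{\sigma_{kW}(x^{(t)})}{\sqrt{kW}}+\sum_{j=1}^{W-1}\frac{\sigma_k(d_j)}{\sqrt{kj}}+\gamma\rho^{(t)} .
\]
With $\gamma=4\Gamma_0$, the same holds with $\|d_j\|_1$ in place of $\sigma_k(d_j)$.
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

\subsection{Converse}
Each single age asks for only $O(k\log(eN/k))$ measurements per round. One might hope that the same measurements could serve all ages. The main lower bound shows that the costs of the different time scales nearly add.
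\begin{theorem}
Let $kW\le N$ and $\Gamma\ge1$. Every $(k,W,\Gamma)$-tracker satisfies
\[
s\ge c\,\frac{k\log(eN/k)\,\log 2W}{\log^2\big(2\Gamma\log(eN/k)\big)} .
\]
For $k\ge256$, this remains true if \eqref{goal} is weakened by allowing only $S=\emptyset$ in \eqref{phi}.
\end{theorem}
\begin{proof} See Appendix C. \end{proof}

The obstruction is an old, diffuse change. It contributes little to $\Phi_k$, but it can be aimed at the most recent matrices and hide a new sparse change. For independent partial DCT matrices, this can be done exactly.
\begin{theorem}
Let $kW\le N$. Let $A^{(t)}$ consist of $s$ uniformly chosen distinct rows of the DCT matrix, scaled by $\sqrt{N/s}$ and independent over $t$. Suppose that
\[
s\le\min\{kW/16,\ (k^2N)^{1/3}/4\}.
\]
Then, for each fixed $t\ge W$, with probability at least $1/2$ no decoder satisfies \eqref{goal} at round $t$ for all signals, even without noise.
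\end{theorem}
\begin{proof} See Appendix D. \end{proof}
For $k=1$ and $W\asymp N^{1/3}$, independent DCT draws therefore need $\Omega(N^{1/3})$ rows, whereas $O(\log^2N)$ rows suffice with lagged repetition.

\subsection{Minimax Tracking Error}
When the speed of the signal is known, the longest time scale dominates and the factor $\log 2W$ disappears. Consider sequences with $\|x^{(t)}\|_1\le B$ for $t\ge1$ and $\|x^{(t)}-x^{(t-1)}\|_1\le V$ for $t\ge2$. Let $\mathcal E$ be the infimum, over schedules and causal decoders, of the largest noiseless $\ell_2$ error over these sequences and all $t\ge B/V$.
\begin{theorem}
If $C\log(eN)\le s\le N/4$ and $1\le B/V\le\sqrt{N/s}$, then, up to absolute constants,
\[
\mathcal E\asymp\sqrt{\frac{BV\log(eN/s)}{s}} .
\]
The upper bound is attained by linear programming.
\end{theorem}
\begin{proof} See Appendix E. \end{proof}
This is the geometric mean of two static rates. Decoding each round alone gives $B\sqrt{\log(eN/s)/s}$, and knowing $x^{(t-1)}$ exactly gives $V\sqrt{\log(eN/s)/s}$.

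\subsection{Convergence Analysis of FEEL}
Since \eqref{goal} holds on every path, it applies directly in closed loop. Let the devices send unsparsified gradients, so that $x^{(t)}=\nabla\mathcal L(\theta^{(t)})$. We assume the following.
\begin{enumerate}
\item $\mathcal L$ is $\alpha$-strongly convex and $L$-smooth, with minimum $\mathcal L^*$.
\item $\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta')\|_1\le L_1\|\theta-\theta'\|_2$ for all $\theta,\theta'$.
\end{enumerate}
The second assumption always holds with $L_1=\sqrt NL$.
\begin{theorem}
Use a $(k,W,\Gamma)$-tracker with $N\le kW<2N$. Hold the model fixed until round $W$, and apply \eqref{update} for $t\ge W$ with $\eta\le\min\{1/(2L),\,k/(9L_1\sqrt N)\}$. Then, for every noise sequence and every $T\ge W$,
\[
\mathcal L(\theta^{(T+1)})-\mathcal L^*\le(1-\eta\alpha)^{T-W+1}\big(\mathcal L(\theta^{(1)})-\mathcal L^*\big)+\frac{\Gamma^2}{\alpha}\max_{t\le T}\|n^{(t)}\|_2^2 .
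\]
\end{theorem}
\begin{proof} See Appendix F. \end{proof}
Unlike the bound in \cite[Theorem 3]{fyz}, this one has no error floor when the channel is noiseless. In exchange, the step size may have to be smaller.

\section{Conclusion}
For uniform, noise-stable recovery, the ability to track over $W$ rounds multiplies the static measurement cost by about $\log W$. Repeating measurement vectors at all time scales attains this cost. Three questions remain open: whether the $\log\log$ gap can be closed, whether the extra logarithm is needed on a noiseless channel, and whether the full guarantee \eqref{goal} can be met in polynomial time with the parameters of Theorem 1.

\appendices
\section{Some Useful Lemmas}
\begin{lemma}\label{sample}
Let $\xi_1,\dots,\xi_n$ be independent random vectors in $\{0,\pm1\}^Q$. Let $P$ be the average of their laws and $\hat P$ their empirical law. Let $1\le K\le Q$ be an integer and $n\ge C_1K\log(eQ/K)$, with $C_1$ large enough. With probability at least $1-e^{-cn}$, where $c$ does not depend on $C_1$,
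\[
P(|\langle\xi,D\rangle|>3\vartheta)\le\hat P(|\langle\xi,D\rangle|>\vartheta)+\tfrac1{100}
\]
for all $D\in\R^Q$ and all $\vartheta>0$ with $\vartheta\ge\sigma_K(D)/\sqrt K$.
\end{lemma}
\begin{proof}
Put $p=\min\{401K,Q\}$, and consider the sets $\{\xi:|\langle\xi,D'\rangle|>2\}$ with $D'$ $p$-sparse. Half-spaces in $\R^p$ have VC dimension $p+1$. By Sauer's lemma, these sets cut at most
\[
M=(eQ/p)^p\big(en/(p+1)\big)^{2(p+1)}
\]
subsets out of any $n$ points. Symmetrization and the sub-Gaussian maximal inequality bound the expected supremum of $P-\hat P$ over them by $2\sqrt{2\log M/n}$. This is at most $1/400$ for large $C_1$. By McDiarmid's inequality, the supremum is at most $1/200$ with probability $1-e^{-cn}$. Fix a sample in this event.

By scaling, let $\vartheta=1$. Write $D=D_0+T$, where $D_0$ is $K$-sparse and $\|T\|_1\le\sqrt K$. If $T=0$, set $T'=0$. Otherwise, let $T'$ be the average of $400K$ independent vectors, each equal to $\|T\|_1\operatorname{sign}(T_i)$ times the $i$th unit vector with probability $|T_i|/\|T\|_1$. For every $\xi\in\{0,\pm1\}^Q$,
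\[
\E\langle\xi,T-T'\rangle^2\le\|T\|_1^2/(400K)\le1/400 .
\]
Hence some realization satisfies $(P+\hat P)(|\langle\xi,T-T'\rangle|>1)\le1/200$. The vector $D'=D_0+T'$ is $p$-sparse. Outside this exceptional set, $|\langle\xi,D\rangle|>3$ implies $|\langle\xi,D'\rangle|>2$, which in turn implies $|\langle\xi,D\rangle|>1$. The two losses of $1/200$ give the claim.
\end{proof}

\begin{lemma}\label{null}
Let $W\le2N$. With probability at least $1-1/N$, no round of the schedule receives more than $s$ vectors, and the following holds for every $t$ and every window $H=(h_0,\dots,h_{W-1})$ with innovations $d_j$. Let $D_\ell$ be the concatenation of the $d_j$ with $j<2^\ell$ and $j\le W$, and put
\[
\vartheta_\ell=\frac{\sigma_{K_\ell}(D_\ell)}{\sqrt{K_\ell}}+15\sqrt{\frac{s}{m_\ell}}\,\max_{j<b_\ell}\|A^{(t-j)}h_j\|_2 .
\]
Then $\|h_0\|_2\le12\sum_{\ell=1}^r\vartheta_\ell$. If $W\ge2$, then also $\|d_1\|_2\le12\vartheta_1$.
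\end{lemma}
\begin{proof}
\emph{Part 1: the good event.} The number of repetitions in a round is a sum of independent Bernoulli variables with mean at most $s/3$. It exceeds $2s/3$ with probability at most $e^{-s/9}$.

Fix $t$ and $\ell$, and write $b=b_\ell$. The $n=m_\ell b$ vectors of level $\ell$ issued in rounds $t-b+1,\dots,t$ are independent, together with their lags. To such a vector $a$, issued in round $t-j'$, attach a linear functional of $D_\ell$:
\begin{itemize}
\item if $\ell<r$ and $\Delta\le j'$, take $\langle a,h_j-h_{j'}\rangle=\sum_{j<i\le j'}\langle a,d_i\rangle$, where $j=j'-\Delta$;
\item if $\ell<r$ and $\Delta>j'$, take zero;
\item if $\ell=r$, take $\langle a,h_{j'}\rangle=\sum_{j'<i\le W}\langle a,d_i\rangle$.
\end{itemize}
After padding with zeros, each functional is $\langle\xi,D_\ell\rangle$ with $\xi\in\{0,\pm1\}^{Nb}$. By \eqref{rows}, Lemma \ref{sample} applies with $K=K_\ell$.

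The function $K\log(eQ/K)$ increases on $[1,Q]$, so both $n$ and $s$ are at least $C_1\log(eN)$. A union bound over the $W$ residues of $t$ and the $r$ levels gives total failure probability at most $1/N$ for large $C_1$.

\emph{Part 2: one large cluster at each level.} We may assume $\vartheta_\ell>0$, by increasing it slightly and passing to the limit. The squares of the $n$ functionals sum to at most $2s\sum_{j<b}\|A^{(t-j)}h_j\|_2^2$. Thus $\hat P(|\langle\xi,D_\ell\rangle|>\vartheta_\ell)\le2/225$, and Lemma \ref{sample} yields
\begin{equation}
P(|\langle\xi,D_\ell\rangle|>3\vartheta_\ell)\le1/50. \label{pop}
\end{equation}
For a uniform sign vector $a$ we have $\E\langle a,u\rangle^4\le3\|u\|_2^4$. By the Paley--Zygmund inequality, $|\langle a,u\rangle|\ge\|u\|_2/2$ with probability at least $3/16$.

Let $\ell<r$. Under $P$, each pair $0\le j<j'<b$ has mass $b^{-2}$. By \eqref{pop}, at most $(8/75)b^2$ pairs have $\|h_j-h_{j'}\|_2>6\vartheta_\ell$. Some index belongs to at most $(16/75)b<b/4$ of these pairs. Hence there is a set $G_\ell\subseteq\{0,\dots,b-1\}$ with $|G_\ell|>3b/4$ such that $\{h_j:j\in G_\ell\}$ has diameter at most $12\vartheta_\ell$. For $\ell=r$, the same reasoning shows that $G_r=\{j<W:\|h_j\|_2\le6\vartheta_r\}$ has more than $3W/4$ elements.

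\emph{Part 3: chaining.} Put $G_0=\{0\}$ and $b_0=1$. The set $G_{\ell+1}$ omits fewer than $b_{\ell+1}/4\le b_\ell/2$ indices of its range, so it meets $G_\ell$. Passing from $0$ through these intersections to $G_r$ proves the first bound. If $W\ge2$, then $G_1=\{0,1\}$, which proves the second.
\end{proof}

\section{Proofs of Theorems 1 and 2}
Work on the event of Lemma \ref{null}, and put $k'=10^6k$. All $m_\ell$ are equal and of order at most $k\log(eN/k)$. This gives the bound on $s$, and $s/m_\ell=3r$. For a window $H$, write $\rho(H)=\max_{j<W}\|A^{(t-j)}h_j\|_2$.

If $k'\ge N$, then every $\sigma_{K_\ell}(D_\ell)$ is zero. Otherwise, a $k'$-admissible set contains at most $K_\ell$ positions of $D_\ell$. Moreover, for $j\le W$, the sum of $b_\ell^{-1/2}$ over the levels with $2^\ell>j$ is at most $5j^{-1/2}$. In both cases Lemma \ref{null} gives
\begin{equation}
\|h_0\|_2\le60\,\Phi_{k'}(H)+\Gamma_0\rho(H). \label{nsp}
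\end{equation}
Let $X=X^{(t)}$, let $X'$ be the window chosen by the decoder, and put $H=X'-X$. Then $e_t(X)=\rho^{(t)}$ and $\rho(H)\le e_t(X')+\rho^{(t)}$.

\emph{Theorem 1.} A union of two $k$-admissible sets is $k'$-admissible, so $\Phi_{k'}(H)\le10^{-3}(\Phi_k(X)+\Phi_k(X'))$. By \eqref{nsp}, $\|h_0\|_2$ is at most the sum of the values of \eqref{dec1} at $X$ and at $X'$. By minimality, this is at most $\Phi_k(X)+2\Gamma_0\rho^{(t)}$.

\emph{Theorem 2.} Let $d_j(H)$ be the innovations of $H$. Since $d_W(H)=h_0-\sum_{j<W}d_j(H)$, we have $\Phi_{k'}(H)\le2\cdot10^{-3}\Psi(H)$. For $j<W$, the second bound of Lemma \ref{null}, applied at round $t-j+1$, gives
\[
\|d_j(H)\|_2\le0.012\,\|d_j(H)\|_1/\sqrt k+(\Gamma_0/r)\rho(H).
\]
Adding these bounds to \eqref{nsp} with weights $j^{-1/2}$, we obtain
\begin{equation}
\|h_0\|_2+\sum_{j<W}j^{-1/2}\|d_j(H)\|_2\le\tfrac14\Psi(H)+\Gamma_1\rho(H). \label{head}
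\end{equation}
Mark the $kW$ largest entries of $x_0$ and the $k$ largest entries of each $d_j(X)$, $j<W$. Split $\Psi=\Psi_1+\Psi_2$ into its marked and unmarked terms. By Cauchy--Schwarz, $\Psi_1(H)$ is at most the left side of \eqref{head}. The triangle inequality gives
\[
\Psi(X')\ge\Psi(X)+\Psi(H)-2\Psi_1(H)-2\Psi_2(X).
\]
By minimality, $\Psi(X')+4\Gamma_1e_t(X')\le\Psi(X)+4\Gamma_1\rho^{(t)}$. Combining these facts,
\[
\tfrac12\Psi(H)+2\Gamma_1e_t(X')\le2\Psi_2(X)+6\Gamma_1\rho^{(t)} .
\]
Now \eqref{head} yields $\|h_0\|_2\le\Psi_2(X)+4\Gamma_1\rho^{(t)}$, as claimed.

For $\gamma=4\Gamma_0$, mark entries of $x_0$ only. Then $\Psi_1(H)\le\|h_0\|_2\le\Psi(H)/4+\Gamma_0\rho(H)$ by \eqref{nsp}, and the same steps apply. \qed

\section{Proof of Theorem 3}
No nonzero $k$-sparse vector can lie in the kernel of $A^{(1)}$, so $s\ge k$. We may therefore assume $N\ge16k$. Since $\log2W\le\log(eN/k)$, we may also assume $s\le k\log^2(eN/k)$. Set
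\[
R=\Big\lceil\frac{128s^2}{k^2}\Big\rceil,\quad \mu=\frac{Rk}{64Ns},\quad \nu=\frac1{64\Gamma^2(s+\log W)},\quad \Lambda=\log\Big(1+\frac{129\Gamma^2(s+\log W)}k\Big).
\]
For a set $I$ of rounds, let $A_I$ stack their matrices, and define
\[
F(I)=\log\det\big(\mathrm{Id}+(\mu/\nu)A_I^{\mathsf T}A_I\big).
\]
By \eqref{channel} and concavity of the logarithm,
\begin{equation}
F(\{t\})\le s\log\big(1+\mu N/(\nu s)\big)\le s\Lambda. \label{single}
\end{equation}
Let $b\le W/(2R)$ and $Rb\le w\le W$. Split any $w$ consecutive positive rounds into the last $b$ rounds $I$ and the earlier rounds $J$. We shall prove
\begin{equation}
F(I)+F(J)-F(I\cup J)\ge\tfrac12kb\log\frac N{kb}. \label{overlap}
\end{equation}

\emph{Part 1: a message and a mask.} Put $K=kb$ and $Q=\lfloor N/K\rfloor$. Take $K$ disjoint groups of $Q$ coordinates. Independently in each group, put the value $\pm K^{-1/2}$, with a uniform sign, at a uniform position. The resulting vector $Z$ is $K$-sparse, and $\E ZZ^{\mathsf T}\preceq(2/N)\mathrm{Id}$.

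Let $\Sigma=(\mathrm{Id}/\mu+A_J^{\mathsf T}A_J/\nu)^{-1}$. Let the columns of $U$ be an orthonormal basis of the range of $\Sigma A_I^{\mathsf T}$, which has dimension at most $sb$. Draw $v\sim\mathcal N(0,\mu UU^{\mathsf T})$ independently of $Z$.

Let the signal be zero before $J$, equal to $v$ in $J$, and equal to $v+Z$ in $I$. Let the noise be independent $\mathcal N(0,\nu\,\mathrm{Id})$ in these $w$ rounds and zero before them. Denote the observations by $Y=(Y_J,Y_I)$.

\emph{Part 2: the tracker learns the message.} At the last round $t$ of $I$, the only innovations are $d_b=Z$ and $d_w=v$. The support of $Z$ at age $b$ is admissible. Hence \eqref{goal} gives
\begin{equation}
\|\hat x^{(t)}-Z\|_2\le\|v\|_2+\sqrt{N/(kw)}\,\|v\|_2+\Gamma\rho^{(t)}. \label{three}
\end{equation}
We have $\E\|v\|_2^2\le Rkb/(64N)$ and $Rkb\le kw\le N$. So each of the first two terms has root mean square at most $1/8$. The identity $\E e^{\chi_s^2/4}=2^{s/2}$ gives $\E(\rho^{(t)})^2\le4\nu(s+\log W)$, so the third term has root mean square at most $1/4$. Thus $\E\|\hat x^{(t)}-Z\|_2^2\le1/4$.

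Round each group of $\hat x^{(t)}$ to the nearest of its $2Q$ possible values. A wrongly decoded group contributes at least $1/(2K)$ to the squared error. The average error probability is therefore at most $1/2$. Fano's inequality, applied to the independent groups, bounds the mutual information:
\begin{equation}
2\,\mathsf I(Z;Y)\ge K\log(Q/2)\ge K\log\frac N{4K}. \label{fano}
\end{equation}

\emph{Part 3: learning requires overlap.} Given $Y_J$, the vector $v$ is Gaussian with covariance $U(U^{\mathsf T}\Sigma^{-1}U)^{-1}U^{\mathsf T}$. Write $\Sigma A_I^{\mathsf T}=UM$. Then $U^{\mathsf T}A_I^{\mathsf T}=U^{\mathsf T}\Sigma^{-1}UM$, so the conditional covariance of $A_Iv$ is $A_IUM=A_I\Sigma A_I^{\mathsf T}$. Given $Y_J$, the vector $Y_I$ is thus $A_IZ$ plus an independent Gaussian vector with covariance
\[
\Xi=\nu\,\mathrm{Id}+A_I\Sigma A_I^{\mathsf T}\ \preceq\ \Xi_0:=\nu\,\mathrm{Id}+\mu A_IA_I^{\mathsf T}.
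\]
By the matrix determinant lemma,
\[
\log\det(\Xi/\nu)=F(I\cup J)-F(J),\qquad \log\det(\Xi_0/\nu)=F(I).
\]
These identities hold for any disjoint $I$ and $J$, so $F$ is subadditive.

The vector $Y_J$ is independent of $Z$, and Gaussian laws maximize entropy for a given covariance. Since $\Xi+(2/N)A_IA_I^{\mathsf T}\preceq(1+2/(N\mu))\Xi_0$, we get
\begin{align*}
2\,\mathsf I(Z;Y)&\le\log\det\big(\Xi+(2/N)A_IA_I^{\mathsf T}\big)-\log\det\Xi\\
&\le F(I)+F(J)-F(I\cup J)+\frac{2sb}{N\mu}.
\end{align*}
The last term is at most $kb$, by the choice of $R$. With \eqref{fano}, the left side of \eqref{overlap} is at least $kb\log(N/(4ekb))$. Since $N/(kb)\ge2R\ge256>(4e)^2$, this proves \eqref{overlap}.

\emph{Part 4: summing over time scales.} Let $f(b)$ be the supremum of $F(I)/b$ over sets $I$ of $b$ consecutive positive rounds. Split $2Rb\le W$ consecutive rounds into $2R$ blocks of length $b$, and add the blocks in chronological order. Each block increases $F$ by at most $bf(b)$. For the last $R$ blocks, \eqref{overlap} improves this bound. Therefore
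\[
f(2Rb)\le f(b)-\frac k4\log\frac N{kb}.
\]
Let $q=\lfloor\log W/\log2R\rfloor$. Iterate from $b=1$, using $f\ge0$ and \eqref{single}, to obtain
\begin{equation}
s\Lambda\ge\frac k4\sum_{i=0}^{q-1}\log\frac N{k(2R)^i}\ge\frac{kq}8\log\frac Nk. \label{sum}
\end{equation}
The last step holds because the summands form a nonnegative arithmetic progression.

To cover $q=0$, run Part 2 with $b=w=1$ and $v=0$. In this case $2\,\mathsf I(Z;Y)\le s\log(1+2/(\nu s))\le s\Lambda$. So \eqref{fano} gives $s\Lambda\ge(k/2)\log(N/k)$. Together with \eqref{sum},
\[
s\Lambda\log 2R\ge ck\log(eN/k)\log2W .
\]
As $s\le k\log^2(eN/k)$ and $W\le N/k$, both $\Lambda$ and $\log2R$ are at most $C\log(2\Gamma\log(eN/k))$. This proves the first claim.

For the weakened guarantee, run the argument with $k_0=\lfloor k/256\rfloor$ in place of $k$. A $k_0$-sparse kernel vector $z$ of $A^{(1)}$ would satisfy $\|z\|_2\le\|z\|_2/16$, so $s\ge k_0$. In \eqref{three}, the message now adds at most $1/16$, while the second term falls to at most $1/128$ in root mean square. The total stays below $1/2$, and the rest is unchanged. \qed

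\section{Proof of Theorem 4}
Under \eqref{goal}, a decoder must output zero when all observations vanish. If $s<k$, a $k$-sparse kernel vector of $A^{(t)}$, appearing at round $t$, already violates \eqref{goal}. So let $s\ge k$ and $w=\lceil16s/k\rceil\le W$.

Let $T$ be the orthogonal DCT matrix, whose entries are at most $\sqrt{2/N}$ in magnitude. Let $\Omega$ index the rows chosen in round $t$. Let $\Omega'\subseteq\Omega$ index those also chosen in the preceding $w-1$ rounds. Then
\[
\E|\Omega'|\le(w-1)s^2/N\le16s^3/(kN)\le k/4 .
\]
So $|\Omega'|\le k/2$ with probability at least $1/2$.

On this event, the vectors $z$ supported on $[k]$ with $T_{\Omega'}z=0$ form a space of dimension at least $k/2$. The first $k$ columns of $T_\Omega$ have total squared norm at most $2sk/N$. Hence this space contains a unit vector $z$ with $\|T_\Omega z\|_2^2\le4s/N$.

Put $v=T_\Omega^{\mathsf T}T_\Omega z$. This vector is orthogonal to all rows used in the preceding $w-1$ rounds, and $\|v\|_1\le2\sqrt s$. Let the signal be $-v$ in those rounds, $z-v$ in round $t$, and zero earlier. All observations vanish, and $\Phi_k(X^{(t)})\le2\sqrt{s/(kw)}\le1/2$. However, $\|z-v\|_2^2\ge1-4s/N\ge3/4$, which violates \eqref{goal}. \qed

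\section{Proof of Theorem 5}
\emph{Lower bound.} We use the following theorem of Garnaev and Gluskin \cite{gg}. For $1\le n<N$, every subspace of $\R^N$ of codimension at most $n$ contains a vector $v$ with $\|v\|_1=1$ and $\|v\|_2\ge c\min\{1,\sqrt{\log(eN/n)/n}\}$.

Let $w=\lfloor B/V\rfloor$, and fix $t\ge B/V$. Apply the theorem to the common kernel of $A^{(t-w+1)},\dots,A^{(t)}$, with $n=sw\le\sqrt{Ns}\le N/2$. Consider the two sequences that are zero up to round $t-w$, move by $\pm Vv$ in each of the next $w$ rounds, and then stay constant. Both lie in the class and give zero observations up to round $t$. One of them therefore has error at least $wV\|v\|_2$. Since $w\ge B/(2V)$ and $\log(eN/n)\ge\frac12\log(eN/s)$, the lower bound follows.

\emph{Upper bound.} Choose a power of two $W$ with $W\le B/V<2W$. For a small constant $c_0$, put
\[
k=\lfloor c_0s/\log(eN/s)\rfloor\ge1,\qquad K_\ell=\big\lceil kb_\ell\sqrt{b_\ell/W}\big\rceil .
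\]
The function $\varphi(u)=u\log(eN/u)$ is increasing and subadditive on $(0,N]$. Hence the number of rows in \eqref{rows} is at most
\[
3r+3C_1\sum_\ell\Big[\varphi\big(k\sqrt{b_\ell/W}\big)+\varphi(1/b_\ell)\Big]\le C'\big(\varphi(k)+\log(eN)\big).
\]
This is at most the available $s$ when $c_0$ is small and the constant $C$ in the theorem is large.

Fix a schedule for which Lemma \ref{null} holds. Let the decoder find any window that obeys the two $\ell_1$ constraints and reproduces the last $W$ observations. This is a linear program. Its difference from the true window has zero measurements, and satisfies $\|D_\ell\|_1\le6Vb_\ell$ at every level. By Lemma \ref{null}, the error is at most
\[
72\sum_\ell\frac{Vb_\ell}{\sqrt{K_\ell}}\le\frac{72VW^{1/4}}{\sqrt k}\sum_\ell b_\ell^{1/4}\le C''V\sqrt{W/k},
\]
which has the claimed order. \qed

\section{Proof of Theorem 6}
Put $E_t=\mathcal L(\theta^{(t)})-\mathcal L^*$ and $p_t=\|\theta^{(t+1)}-\theta^{(t)}\|_2/\eta$, so that $p_t=0$ for $t<W$. For $t\ge W$, smoothness, strong convexity and $\eta L\le1/2$ give
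\[
E_{t+1}\le(1-\eta\alpha)E_t-\frac\eta4p_t^2+\frac\eta2\|\hat x^{(t)}-x^{(t)}\|_2^2 .
\]
Let $\omega_j=(kj)^{-1/2}$ and $\bar\omega=\sum_{j<W}\omega_j$. Then $\bar\omega^2\le4W/k<8N/k^2$. The set $\{W\}\times[N]$ is admissible, and $\|d_j\|_1\le\eta L_1p_{t-j}$ for $j<W$. By \eqref{goal} and Cauchy--Schwarz,
\[
\tfrac12\|\hat x^{(t)}-x^{(t)}\|_2^2\le\eta^2L_1^2\,\bar\omega\sum_{j<W}\omega_jp_{t-j}^2+\Gamma^2(\rho^{(t)})^2 .
\]
Strong convexity along the all-ones direction gives $\alpha\sqrt N\le L_1$. Hence $\eta\alpha W<2/9$ and $(1-\eta\alpha)^{-W}\le2$.

Multiply the recursion by $(1-\eta\alpha)^{T-t}$ and sum over $W\le t\le T$. The coefficient of $p_t^2$ is at most $\eta(1-\eta\alpha)^{T-t}(2\eta^2L_1^2\bar\omega^2-\frac14)$. This is negative, because $\eta^2L_1^2\bar\omega^2\le8/81$. The noise terms sum to at most $(\Gamma^2/\alpha)\max_{t\le T}\|n^{(t)}\|_2^2$. Since $E_W=E_1$, the claim follows. \qed

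\end{document}
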